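# AVERAGE COVERAGE OF BAYESIAN "CONFIDENCE" INTERVALS WHEN NEITHER THE LIKELIHOOD NOR THE PRIOR IS NORMAL

Claude

*Autonomous unpublished manuscript*

## Abstract

Nychka explained why Wahba's Bayesian intervals for a smoothing spline cover about the nominal fraction of a fixed curve. His argument uses a Gaussian posterior with a linear mean. We prove that pointwise posterior intervals, without enlargement, asymptotically cover at least the nominal fraction of the curve in models that have neither property.

The prior is a Besov wavelet prior in dimension $d$, with exponent $1\le p\le2$ and smoothness $s>d/p$. This range includes Laplace and Gaussian priors. The true function is any fixed member of the matching Besov space. The smoothing parameter may depend on the data in any way, provided it has the rate optimal order. The average length of the intervals then has the minimax order.

We require a score with fourth moments, information equivalent to a Sobolev norm, posterior contraction, and a quadratic expansion of the log likelihood. The error in the expansion need only be small relative to the effective degrees of freedom. These conditions are verified for log density estimation and for random design regression, including binary and count responses, nonnormal errors and indirect observations. Under more smoothness they are verified for a class of nonlinear inverse problems. The proof rests on a finite sample inequality for even convex penalties. Coverage can fail at individual points, and we claim neither uniformity in the true function nor adaptation to $s$.

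*Subject Classification:* Primary 62G15. Secondary 62G20, 62F15.

*Key Words and Phrases:* Average coverage, Besov prior, inverse problem, transportation inequality.

## SECTION 1

Suppose that independent observations $Z_1,\dots,Z_n$ have a common distribution that depends on an unknown function $f$. The simplest example is $Z_k=(t_k,Y_k)$ with

$$Y_k=f(t_k)+e_k,\qquad k=1,\dots,n .$$

Let $\Pi$ be a probability distribution for a function $\theta$, usually a posterior. Its central interval at $t$ is

$$C(\alpha,t)=\{y:\ \Pi(\theta(t)\le y)\ge\alpha/2,\ \ \Pi(\theta(t)\ge y)\ge\alpha/2\}.$$

Given a probability measure $w$ on the domain of $f$, the fraction of the curve that these intervals miss is

$$\mathcal M_\alpha(\Pi,f)=w\{t: f(t)\notin C(\alpha,t)\}.$$

The average coverage probability (ACP) is $1-E\mathcal M_\alpha$, with $f$ held fixed.

Wahba (1983) found by simulation that the ACP for a smoothing spline is near $1-\alpha$. Nychka (1988) accounted for this by making the point of evaluation random. The error at a random point is a normal variable plus a modest bias, and its mean square is close to the average posterior variance. He suggested that the phenomenon is not confined to splines. His reasoning is now the usual justification for Bayesian intervals in penalized likelihood regression (Gu (1992), Marra and Wood (2012)).

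The purpose of this paper is to prove average coverage for the exact posterior in models with no conjugate structure. We use the Besov priors of Lassas, Saksman and Siltanen (2009) on the $d$ dimensional torus, with $1\le p\le2$ and $s>d/p$. Let $a\ge0$ be the degree of ill-posedness of the model, let $f\in B^s_{pp}$ be fixed, and let the smoothing parameter have the order of $N=n^{d/(2s+2a+d)}$. Under conditions F1–F3 of Section 5 we show that

$$\mathcal M_\alpha\le\alpha+o_P(1),\qquad \int \operatorname{length}C(\alpha,t)\,dt=O_P\big(n^{-s/(2s+2a+d)}\big).\tag{1.1}$$

The second quantity is the usual minimax rate. No normal approximation to the posterior is used.

The explanation is that average coverage is very stable. A posterior with $N$ effective degrees of freedom can be changed by $o(N)$ in Kullback–Leibler divergence, although such a change may take it to total variation distance nearly one, and most of its marginal distributions will hardly move. With this tolerance we can replace the log likelihood by a quadratic, the score by a normal vector, and $f$ by zero. In the problem that remains, coverage follows from symmetry and Gaussian isoperimetry. The principle that a small divergence per coordinate controls most marginals goes back to Marton (1986).

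Most earlier coverage theory concerns Gaussian priors in Gaussian linear models. See Knapik, van der Vaart and van Zanten (2011), Szabó, van der Vaart and van Zanten (2015), and Yang, Bhattacharya and Pati (2017). The closest result in that setting is by Sniekers and van der Vaart (2015), who show that enlarged adaptive intervals cover most design points.

Outside that setting, Shang and Cheng (2013) and Spokoiny and Panov (2019) allow other likelihoods but use quadratic penalties and normal approximations. Rousseau and Szabó (2020) treat general models with sieve priors, using credible balls enlarged by a factor of order $\sqrt{\log n}$. The Bernstein–von Mises theorems of Castillo and Nickl (2013) and Nickl (2020) hold in weak norms, in which point evaluation is not continuous. For Besov priors with $p<2$, contraction rates are known (Agapiou, Dashti and Helin (2021), Agapiou and Savva (2024), Agapiou and Wang (2024)), but these do not give coverage. Cai, Low and Ma (2014) construct non-Bayesian bands with average coverage.

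Section 2 studies a normal experiment with a convex penalty. Section 3 proves the finite sample inequality. Section 4 introduces the priors and three classes of models. Section 5 proves (1.1) and discusses its limits. Appendix A contains the technical lemmas, and Appendix B checks the conditions for the three classes.

## SECTION 2

Let $V$ be a finite dimensional space of functions with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $\Omega:V\to\mathbb R$ be even and convex, and take a prior density proportional to $e^{-\Omega}$. It may be improper. Suppose we observe $g+\xi$, where $g\in V$ and $\xi$ is standard normal in $V$. The posterior distribution of the error $u=\theta-g$ is

$$\mu_{g,\xi}(du)\propto\exp\{\langle\xi,u\rangle-|u|^2/2-\Omega(g+u)\}\,du .$$

For regression with $N(0,\sigma^2)$ errors, take $V=\mathbb R^n$ and $|u|^2=\sum u(t_k)^2/\sigma^2$. A smoothing spline corresponds to a quadratic $\Omega$.

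We write $\rho(\varphi)=\int\varphi\,d\rho$. Let $W$ be the quadratic Wasserstein distance for $|\cdot|$, and let KL be Kullback–Leibler divergence. Call a distribution *strongly log-concave* if its density is $e^{-|u|^2/2}$ times a log-concave function. Four standard facts will be used.

1. Integrating a log-concave function over some of its arguments leaves a log-concave function (Prékopa (1973)).
2. A strongly log-concave distribution on the line is the image of $N(0,1)$ under a nondecreasing 1-Lipschitz map (Caffarelli (2000)).
3. If $\mu$ is strongly log-concave, then $W(\rho,\mu)^2\le2\,\mathrm{KL}(\rho\,\|\,\mu)$ for all $\rho$ (Talagrand (1996), Otto and Villani (2000)).
4. If $F$ is 1-Lipschitz and $x\ge0$, then $F(\xi)$ exceeds a median by more than $x$ with probability at most $1-\Phi(x)$. It exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ (Borell (1975), Ledoux (2001)).

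If $\mu$ and $\mu'$ are both strongly log-concave and $d\mu'/d\mu\propto e^{\varphi}$, applying fact 3 in both directions gives

$$W(\mu,\mu')^2\le\mu'(\varphi)-\mu(\varphi).\tag{2.1}$$

In particular, $W(\mu,\mu')$ is at most the Lipschitz constant of $\varphi$.

We need substitutes for the bias and the standard error of a spline. Let $\operatorname{Lip}(g)$ be the Lipschitz constant of $u\mapsto\Omega(u+g)-\Omega(u)$, and set

$$Q(g)=\tfrac12\sup_u\{\Omega(u+g)+\Omega(u-g)-2\Omega(u)\},$$

$$\beta(g)=\inf_{g=g_1+g_2}\{\operatorname{Lip}(g_1)+2\sqrt{Q(g_2)}\},\qquad \omega(t)=\sup\{v(t):|v|^2/2+Q(v)\le1\}.$$

We assume $\omega(t)>0$ for all $t$.

If $\Omega$ is a seminorm, then $Q\le\Omega$. The same holds if $\Omega$ is a sum of $p$th absolute powers of linear functionals with $1\le p\le2$, because $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$. For a spline with hat matrix $A(\lambda)$, $\omega(t_k)^2=2\sigma^2A_{kk}(\lambda)$.

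**Lemma 2.1**

For all $g,\xi,\xi'\in V$:

a) $W(\mu_{g,\xi},\mu_{0,\xi'})\le\beta(g)+|\xi-\xi'|$.

b) Under $\mu_{g,\xi}$, the variable $u(t)$ has a density bounded by $1/\omega(t)$.

**Proof**

a) By (2.1), $W(\mu_{0,\xi},\mu_{0,\xi'})\le|\xi-\xi'|$ and $W(\mu_{g_1+g_2,\xi},\mu_{g_2,\xi})\le\operatorname{Lip}(g_1)$. Let $z(g)$ be the normalizing integral of $\mu_{g,\xi}$. It is log-concave in $g$ by fact 1, so

$$\sum_\pm\mathrm{KL}(\mu_{0,\xi}\,\|\,\mu_{\pm g_2,\xi})\le2Q(g_2)+\log\frac{z(g_2)z(-g_2)}{z(0)^2}\le2Q(g_2).$$

Fact 3 gives $W(\mu_{0,\xi},\mu_{g_2,\xi})\le2\sqrt{Q(g_2)}$. Now use the triangle inequality.

b) Let $q$ be the density of $\mu_{g,\xi}$, and suppose $|v|^2/2+Q(v)\le1$. For $0\le x\le1$, convexity gives $Q(xv)\le xQ(v)$. Hence

$$q(u+xv)+q(u-xv)\ge2\sqrt{q(u+xv)q(u-xv)}\ge2e^{-x}q(u).$$

It follows that $\int q(u+xv)\,dx\ge q(u)$ for every $u$. On each line parallel to $v$, the conditional density of the coordinate $x$ is therefore at most one. So the density of $u(t)$ is at most $1/|v(t)|$. Optimize over $v$. ∎

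## SECTION 3

Nychka worked with the error of the estimate divided by its standard error. For a posterior that is not normal, the corresponding variable is a posterior probability on the normal scale:

$$\mathcal U_t(\xi)=\Phi^{-1}\big(\mu_{0,\xi}\{u(t)\le0\}\big).$$

The Lipschitz bound in the next proof is familiar when $\Omega=0$ (Bakry and Ledoux (1996)).

**Lemma 3.1**

If $\xi$ is standard normal and $x\ge0$, then $\Pr(|\mathcal U_t(\xi)|>x)\le2(1-\Phi(x))$.

**Proof**

Fix $\xi$ and a unit vector $v$, and put $y=\mathcal U_t(\xi)$. The derivative of $\Phi(\mathcal U_t)$ in the direction $v$ is the covariance of $\langle v,u\rangle$ and $1\{u(t)\le0\}$ under $\mu_{0,\xi}$.

By facts 1 and 2, $\langle v,u\rangle$ is distributed as $q(X)$, where $X\sim N(0,1)$ and $q$ is nondecreasing and 1-Lipschitz. Among events of probability $\Phi(y)$, an upper level set has the largest covariance with $q(X)$. The derivative is thus at most

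$$\operatorname{cov}(q(X),1\{X>-y\})\le\operatorname{cov}(X,1\{X>-y\})=\Phi'(y).$$

The inequality holds because $x-q(x)$ is nondecreasing. Hence $\mathcal U_t$ is 1-Lipschitz. It is odd because $\Omega$ is even, so zero is a median. Apply fact 4. ∎

Now choose $\nu>0$ and a seminorm $H$ on $V$ such that

$$\int\frac{|u(t)|}{\omega(t)}\,dw(t)\le\frac{|u|}{\sqrt\nu}+H(u)\qquad\text{for all }u\in V.\tag{3.1}$$

The number $\nu$ measures degrees of freedom. For a periodic spline with equally spaced knots and equal weights, we may take $H=0$ and $\nu=2\operatorname{tr}A(\lambda)$. In an inverse problem, $H$ will account for the frequencies that the data do not resolve. Set $h=E\,\mu_{0,\xi}(H)$.

**Theorem 3.1**

Assume (3.1), let $\xi$ be standard normal, and fix $\alpha\in(0,1)$ and $\eta,x>0$. With probability at least $1-e^{-x^2/2}$ the following holds simultaneously for all $g\in V$, all measurable $f$, and all distributions $\Pi$ on $V$ with a finite second moment. If $\rho$ is the law of $\theta-g$ under $\Pi$, then

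$$\mathcal M_\alpha(\Pi,f)\le\alpha+2\eta+\frac2{\eta^2}\left[\frac{W(\rho,\mu_{g,\xi})+\beta(g)+x}{\sqrt\nu}+\rho(H)+h+\int\frac{|f-g|}{\omega}\,dw\right].\tag{3.2}$$

**Proof**

We may assume $\alpha+2\eta<1$ and $h<\infty$. For $\xi'\in V$, let $m(\xi')$ be the $w$ measure of the set of $t$ for which

$$\mu_{0,\xi'}\{u(t)\le0\}\notin[\alpha/2+\eta,\ 1-\alpha/2-\eta].$$

Lemma 3.1 gives $Em(\xi)\le\alpha+2\eta$.

Let $\Delta(t)$ be the Kolmogorov distance between the law of $\theta(t)-f(t)$ under $\Pi$ and the law of $u(t)$ under $\mu_{0,\xi'}$. If $t$ is not counted by $m(\xi')$ and $\Delta(t)\le\eta$, then $f(t)$ is covered. Therefore

$$\mathcal M_\alpha(\Pi,f)\le m(\xi')+\eta^{-2}\int\Delta^2\,dw .$$

One of the two distribution functions has slope at most $1/\omega(t)$, by Lemma 2.1b. The area between them is thus at least $\omega(t)\Delta(t)^2/2$. For an optimal coupling $(u,u')$ of $\rho$ and $\mu_{0,\xi'}$, this area is at most $E|u(t)-u'(t)|+|f(t)-g(t)|$. By (3.1),

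$$\frac12\int\Delta^2dw\le\frac{W(\rho,\mu_{0,\xi'})}{\sqrt\nu}+\rho(H)+\mu_{0,\xi'}(H)+\int\frac{|f-g|}\omega\,dw .$$

Also $W(\rho,\mu_{0,\xi'})\le W(\rho,\mu_{g,\xi})+\beta(g)+|\xi-\xi'|$, by Lemma 2.1a. Collect the terms that involve $\xi'$ and minimize them:

$$F(\xi)=\inf_{\xi'}\left\{m(\xi')+\frac2{\eta^2}\left(\mu_{0,\xi'}(H)+\frac{|\xi-\xi'|}{\sqrt\nu}\right)\right\}.$$

This function does not depend on $g$, $f$ or $\Pi$. Its Lipschitz constant is at most $2/(\eta^2\sqrt\nu)$. The choice $\xi'=\xi$ shows that $EF\le\alpha+2\eta+2h/\eta^2$. Fact 4 now gives (3.2). ∎

For regression with normal errors, take $g=f$, $H=0$ and the exact posterior. With probability at least $1-e^{-x^2/2}$,

$$\mathcal M_\alpha\le\alpha+4\left(\frac{2\sqrt{Q(f)}+x}{\sqrt\nu}\right)^{1/3}.$$

So when $Q\le\Omega$ and $\nu$ is large, it is enough that the penalty of $f$ be small relative to the degrees of freedom.

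For example, let $\Omega=\lambda\,\mathrm{TV}$ be the total variation penalty on a graph with $n$ vertices and degrees at most $k$, and let $w$ be uniform. A function supported on one vertex shows that $\omega\ge\sigma/(1+k\lambda\sigma)$, so we may take $\nu=n/(1+k\lambda\sigma)^2$. For fixed $k,\lambda,\sigma$, it follows that $\mathcal M_\alpha\le\alpha+o_P(1)$ whenever $\mathrm{TV}(f)=o(n)$.

In the rest of the paper we use the fact that $\Pi$ in (3.2) is arbitrary. It can be the posterior from a different experiment.

## SECTION 4

From now on the domain is the $d$ dimensional unit torus and $w$ is Lebesgue measure. Let $\{\psi_{jl}\}$ be an orthonormal basis of periodized Daubechies wavelets, with the constant included in level $j=0$. We take them regular enough to characterize the Sobolev and Besov spaces that appear below. Level $j$ has of the order of $2^{jd}$ members, and

$$\sum_l|\psi_{jl}(t)|\le C2^{jd/2},\qquad\|\psi_{jl}\|_{L^1}\le C2^{-jd/2},\qquad\sum_{i\le j}\sum_l\psi_{il}(t)^2\ge c2^{jd}.\tag{4.1}$$

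The last bound holds because the translates of the scaling function sum to one and boundedly many of them are nonzero at any point.

Let $u_j=(u_{jl})_l$ be the coefficients of $u$ at level $j$. The Sobolev space $\mathcal H^r$ has norm $\|u\|_{(r)}^2=\sum_j2^{2jr}\|u_j\|_2^2$. Fix $1\le p\le2$ and $s>d/p$, and put $\kappa=s+d/2-d/p$. The norm of $B^s_{pp}$ is given by

$$\|u\|_B^p=\sum_j2^{jp\kappa}\|u_j\|_p^p .$$

Let $V$ be the span of all levels up to a cutoff chosen so that $D=\dim V\asymp n/\log^2n$. The prior $\Pi_\lambda$ has density proportional to $e^{-\Omega}$ on $V$, where

$$\Omega(\theta)=\lambda\|\theta\|_B^p .$$

We assume that $f$ is fixed with $\|f\|_B<\infty$, and write $f_n$ for its wavelet projection on $V$.

Given $a\ge0$, set

$$N=n^{d/(2s+2a+d)},\qquad\delta_n=n^{-s/(2s+2a+d)},$$

and choose the level $J$ with $2^{Jd}\asymp N$. Because $s>d/2$, the exponent in $N$ is less than $1/2$.

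We have three classes of models in mind. In each, $L_n$ is the log likelihood used to form the posterior. The design points $t_k$, when present, are sampled from a density bounded away from zero and infinity. A linear operator $\mathcal K$ is said to have *order* $a$ if

$$\|\mathcal Ku\|_{L^2}\asymp\|u\|_{(-a)},\qquad\sup_t\sum_l|\mathcal K\psi_{jl}(t)|\le C2^{j(d/2-a)}.\tag{4.2}$$

The second condition holds if $\mathcal K$ is bounded from $B^{-a}_{\infty1}$ to $L^\infty$. The identity has order $0$, and $(1-\nabla^2)^{-a/2}$ has order $a$.

**Model I: regression.** Let $\mathcal K$ have order $a$, let $\Psi\in C^3(\mathbb R)$ with $\Psi''>0$, and let

$$L_n(\theta)=\sum_k\{Y_k\,\mathcal K\theta(t_k)-\Psi(\mathcal K\theta(t_k))\}.$$

Given $t$, the response has mean $\Psi'(\mathcal Kf(t))$, variance $\Psi''(\mathcal Kf(t))$ and a bounded fourth moment. This includes logistic and Poisson regression. It also includes the normal likelihood applied to additive errors of any distribution with mean zero, variance one and four moments.

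**Model II: density estimation.** The $Z_k$ have density $e^f/\int e^f$, where $\int f=0$. The constant is omitted from the basis, and $a=0$. The intervals are for the centered log density $f$.

**Model III: nonlinear inverse problems.** Here $Y_k=\mathcal F(f)(t_k)+e_k$, with standard normal errors independent of the design. For some $r\ge0$, the map $\mathcal F:\mathcal H^r\to\mathcal H^d$ is one to one and twice continuously differentiable. Its derivative $\mathcal K$ at $f$ has order $a$. One example is the solution $y=\mathcal F(\theta)$ of the Schrödinger equation $-\nabla^2y+e^\theta y=1$, with $r=d$ and $a=2$ (see Appendix B).

We end this section by evaluating the quantities in Theorem 3.1. Fix $\gamma\in(0,s-d/p)$ and define

$$\|u\|_*=\sup_{j,l}2^{j(d/2+\gamma)}|u_{jl}|,\qquad G(u)=\delta_n^{-1}\sum_{j>J}2^{(j-J)\gamma}2^{-jd/2}\|u_j\|_1 .$$

The first is a Hölder norm, and the second measures high frequencies.

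Suppose that $|u|^2\asymp n\|u\|^2_{(-a)}$ on $V$. Put $\tilde u_{jl}=\sqrt n\,2^{-aj}u_{jl}$ and $\tau_j=2^{-(j-J)(a+\kappa)}$. Since $\sqrt n\asymp2^{J(s+a+d/2)}$,

$$|u|^2\asymp\sum\tilde u_{jl}^2,\qquad\Omega(u)\asymp\frac\lambda N\sum|\tilde u_{jl}/\tau_j|^p .\tag{4.3}$$

Fix $M\ge1$. Constants $c,C$ may depend on $M$, $f$ and the model. They do not depend on $n$, $\lambda$ or the integer $m$ used below.

**Lemma 4.1**

Uniformly for $N/M\le\lambda\le MN$ and large $n$:

a) $\omega(t)\ge c\delta_n$ for all $t$.

b) $\|u\|_{L^1}\le C\delta_n\{2^{am}|u|/\sqrt N+2^{-\gamma m}G(u)\}$ for all $u\in V$ and $m\ge0$.

c) $\beta(f_n)=o(\sqrt N)$.

d) $G(f)+\|f\|_*\le C$, $\ n\|f-f_n\|_{(-a)}^2\to0$, and $\|f-f_n\|_{L^1}=o(\delta_n)$.

**Proof**

a) Choose a constant $j_0$ so that the levels below $J-j_0$ contribute at most half of the last sum in (4.1), taken at $j=J$. The first bound in (4.1) then shows that $|\psi_{jl}(t)|\ge c2^{Jd/2}$ for some wavelet with $J-j_0\le j\le J$. Let $v$ be the multiple of it with $\tilde v_{jl}=\pm c'$. For small $c'$, (4.3) gives $|v|^2/2+Q(v)\le1$. With the right sign, $v(t)\ge c\delta_n$.

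b) The levels up to $J+m$ have $L^2$ norm at most $C2^{a(J+m)}|u|/\sqrt n$, and $2^{aJ}/\sqrt n\asymp\delta_n/\sqrt N$. For the other levels use the second bound in (4.1).

c) Let $g_1$ consist of the levels of $f$ up to a fixed $j_1$, and let $g_2=f_n-g_1$. For each $y$, the function $x\mapsto|x+y|^p-|x|^p$ is Lipschitz. Only finitely many coefficients are involved in $g_1$, so $\operatorname{Lip}(g_1)\le C(j_1)\lambda/\sqrt n=o(\sqrt N)$. Also $Q(g_2)\le MN\|f-g_1\|_B^p$. Let $n\to\infty$ and then $j_1\to\infty$.

d) We have $\|f_j\|_2\le\|f_j\|_p\le C2^{-j\kappa}$, and Hölder's inequality gives

$$\|f_j\|_1\le C2^{-j(s-d/2)}.\tag{4.4}$$

Sum these bounds, using $\gamma<s-d/p$, $2\kappa>d$ and $N/D\to0$. ∎

## SECTION 5

We now state the conditions on a general model. The prior and $f$ are as in Section 4. Let $\hat\lambda$ be any statistic such that

$$\hat\lambda/N=O_P(1),\qquad N/\hat\lambda=O_P(1).\tag{5.1}$$

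The posterior is $\hat\Pi(d\theta)\propto e^{L_n(\theta)}\Pi_{\hat\lambda}(d\theta)$.

**F1:** There is a score $S_v(Z)$, linear in $v$ on the span of $f$ and the wavelets, such that

$$ES_v=0,\qquad I(v):=ES_v^2\asymp\|v\|^2_{(-a)},\qquad E(2^{aj}S_{\psi_{jl}})^4\le C2^{jd}.$$

We give $V$ the norm $|u|^2=nI(u)$, and put

$$\|u\|_+=|u|/\sqrt N+\|u\|_*,\qquad\mathcal B(K)=\{u\in V:\|u\|_+\le K\}.$$

**F2:** For each $K$, uniformly over $\theta\in f_n+\mathcal B(K)$,

$$L_n(\theta)-L_n(f)=\sum_kS_{\theta-f}(Z_k)-\frac n2I(\theta-f)+o_P(N).$$

**F3:** $\hat\Pi(f_n+\mathcal B(K_n))\to1$ in probability for every sequence $K_n\to\infty$.

The remainder in F2 is allowed to diverge. F3 is a posterior contraction statement. Appendix B shows that it follows from F1, F2 and (5.1) whenever $L_n$ is concave.

**Theorem 5.1**

Let $1\le p\le2$ and $s>d/p$, and let $f\in B^s_{pp}$ be fixed. Under (5.1) and F1–F3, for each $\alpha\in(0,1)$ and $\varepsilon>0$,

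$$\Pr\{\mathcal M_\alpha(\hat\Pi,f)>\alpha+\varepsilon\}\to0 .$$

In particular, $\liminf\mathrm{ACP}\ge1-\alpha$. Moreover, $\int\operatorname{length}C(\alpha,t)\,dt=O_P(\delta_n)$.

**Corollary 5.1**

Let $1\le p\le2$, let $f\in B^s_{pp}$ be fixed, and assume (5.1). The conclusions of Theorem 5.1 hold in Models I and II if $s>d/p$. They hold in Model III if $s>d/p+2r+a$.

In Models I and II with $f\ne0$, condition (5.1) holds for the maximizer of the marginal likelihood over $[cN,\infty)$, for any fixed $c>0$.

Define the score vector $\zeta\in V$ by $\langle\zeta,u\rangle=\sum_kS_u(Z_k)$. It has mean zero and identity covariance. We need two results from Appendix A. Both are uniform over $N/M\le\lambda\le MN$.

First, a standard normal $\xi$ can be constructed together with the data so that

$$W(\mu_{f_n,\zeta},\mu_{f_n,\xi})=o_P(\sqrt N).\tag{5.2}$$

Second,

$$E\mu_{0,\xi}(G)\le C,\qquad\sup\{\rho(\|u\|_++G(u)):\ \rho\le e^N\mu_{f_n,\zeta}\}=O_P(1),\tag{5.3}$$

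where the supremum is over probability measures.

**Proof of Theorem 5.1**

By (5.1) it is enough to work on the event $N/M\le\hat\lambda\le MN$, for each fixed $M$. Put $\Lambda(u)=L_n(f_n+u)-L_n(f_n)$. Lemma 4.1d gives $nI(f-f_n)\to0$. So F2 and the Cauchy–Schwarz inequality imply that, for each $K$,

$$\sup_{u\in\mathcal B(K)}\big|\Lambda(u)-\langle\zeta,u\rangle+|u|^2/2\big|=o_P(N).\tag{5.4}$$

Choose $K_n\to\infty$, with $K_n\le\log n$, so slowly that (5.4) still holds with $K=K_n$. Let $\rho$ be the law of $\theta-f_n$ under $\hat\Pi$, conditioned on $\mathcal B(K_n)$.

On $\mathcal B(K_n)$ we have $\|f_n+u\|_B^p\le n^{C}$. Place a grid of spacing $n^{-C}$ on $[N/M,MN]$, and let $\lambda'$ be the grid point nearest to $\hat\lambda$. Replacing $\hat\lambda$ by $\lambda'$ changes the penalty by at most one on this set. In the rest of the proof, the measures $\mu$ use $\lambda'$.

By (5.4), on $\mathcal B(K_n)$ the density $d\rho/d\mu_{f_n,\zeta}$ is proportional to the exponential of a function that is uniformly $o_P(N)$. By (5.3) and Markov's inequality, $\mu_{f_n,\zeta}(\mathcal B(K_n))\to1$ in probability. Hence

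$$\rho\le e^{o_P(N)}\mu_{f_n,\zeta}.$$

Fact 3, (5.2) and (5.3) now give

$$W(\rho,\mu_{f_n,\xi})=o_P(\sqrt N),\qquad\rho(\|u\|_++G(u))=O_P(1).\tag{5.5}$$

Fix a small $\eta>0$ and an integer $m$. By Lemma 4.1a and b, condition (3.1) holds with

$$\sqrt\nu=c2^{-am}\sqrt N,\qquad H=C2^{-\gamma m}G .$$

Apply Theorem 3.1 at each grid point, with level $\alpha+2\eta$ and $x=\log n$. There are polynomially many grid points, so all these inequalities hold together with probability tending to one. We may therefore use the one at $\lambda'$, with $g=f_n$.

By F3, with probability tending to one, conditioning changes posterior probabilities by at most $\eta$. A point missed by $\hat\Pi$ at level $\alpha$ is then missed by the conditioned posterior at level $\alpha+2\eta$. Using (5.3), (5.5) and Lemma 4.1c and d, we obtain

$$\mathcal M_\alpha(\hat\Pi,f)\le\alpha+4\eta+\eta^{-2}\{2^{am}o_P(1)+2^{-\gamma m}O_P(1)\}.$$

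The $O_P(1)$ term does not depend on $m$ or $\eta$. Let $n\to\infty$, then $m\to\infty$, and then $\eta\to0$. This proves the first claim. The claim about the ACP follows because $0\le\mathcal M_\alpha\le1$.

For the length, suppose $\hat\Pi(f_n+\mathcal B(K_n))\ge1-\alpha/4$ and let $y\in C(\alpha,t)$. Then

$$\rho\{|u(t)|\ge|y-f_n(t)|\}\ge\alpha/4 ,$$

so $|y-f_n(t)|\le(4/\alpha)\rho(|u(t)|)$. The integrated length is at most $(8/\alpha)\rho(\|u\|_{L^1})$. This is $O_P(\delta_n)$ by (5.5) and Lemma 4.1b with $m=0$. ∎

We close with the limits of this result. As Nychka observed for splines, the averaging cannot be removed. To see this, take the Gaussian white noise model with $p=2$, $a=0$ and $\lambda=N$, and fix $t_0$. At each level, give $f$ one coefficient of size $2^{-js}/(j+1)$. Place it on the wavelet that is largest in absolute value at $t_0$, with the matching sign. Then $\|f\|_B<\infty$.

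The posterior mean multiplies level $j$ by $n/(n+2\lambda2^{2js})$, so its bias at $t_0$ has magnitude at least $c\delta_n\sqrt N/J$. Its sampling standard deviation and the posterior standard deviation are both $O(\delta_n)$. The coverage at $t_0$ therefore tends to zero, although Theorem 5.1 applies.

The theorem gives only a lower bound on coverage, and the intervals may be conservative. It concerns a fixed $f$, because Lemma 4.1c is not uniform over a Besov ball. It does not cover estimation of $s$. Nor does it cover the heavier smoothing that cross validation selects when $f$ is much smoother than the penalty requires. In that case, which Nychka analyzed for splines, the bias is not negligible at a typical point.

## APPENDIX A

Four lemmas establish (5.2) and (5.3). Of the conditions on the model, they use only F1. Throughout, $g$ is either $0$ or $f_n$, and $\Pi^g$ is the law of $\theta-g$ under $\Pi_\lambda$.

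Under the prior, $\theta_{jl}=\lambda^{-1/p}2^{-j\kappa}y_{jl}$, where the $y_{jl}$ are independent with density proportional to $e^{-|y|^p}$. For $\lambda\ge N/M$, the coefficient $\tilde\theta_{jl}$ is $y_{jl}$ times a factor of at most $C\tau_j$. For $|x|\le1/2$,

$$Ee^{|xy_{jl}|}\le e^{C|x|},\qquad Ee^{xy_{jl}}\le e^{Cx^2}.\tag{A.1}$$

**Lemma A.1**

a) For $\lambda\ge N/M$, we have $\Pi^g(\exp\{cN(G(u)+\|u\|_*)\})\le e^{CN}$.

b) There is a $K_0$ such that, for $N/M\le\lambda\le MN$ and every $\chi\in V$,

$$\int_{\mathcal B(K_0)}e^{\langle\chi,u\rangle-|u|^2/2}\,d\Pi^g\ge e^{-CN}.$$

**Proof**

a) By Lemma 4.1d it suffices to take $g=0$. The variable $NG(\theta)$ is a weighted sum of the $|y_{jl}|$ with $j>J$. The weights are at most $C2^{(j-J)(\gamma-d/2-\kappa)}$. They are bounded, and their sum is at most $CN$ because $\gamma+d/2<\kappa$. So (A.1) gives the bound for $G$.

Next, $\|\theta\|_*=\lambda^{-1/p}y_*$, where $y_*=\sup2^{-j(\kappa-d/2-\gamma)}|y_{jl}|$. A union bound gives $\Pr(y_*>x)\le Ce^{-x^p/2}$. Also $N\|\theta\|_*\le N+My_*^p$. This gives the bound for $\|\cdot\|_*$. Combine the two by the Cauchy–Schwarz inequality.

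b) Pair $u$ with $-u$ and use the inequality of the arithmetic and geometric means. The integral is at least

$$\exp\{-Q(g)-K_0^2N/2\}\,\Pi_\lambda(\mathcal B(K_0)),$$

and $Q(g)\le CN$.

For $j\le J$ we have $\Pi_\lambda(|\tilde\theta_{jl}|\le1)\ge c/\tau_j$. The product of these probabilities is at least $e^{-CN}$, since $\sum_{j\le J}2^{jd}(1+J-j)\le CN$. The remaining coefficients are independent of these, and $E\sum_{j>J}\sum_l\tilde\theta_{jl}^2\le CN$. Markov's inequality now gives $\Pi_\lambda(|\theta|\le C\sqrt N)\ge e^{-CN}$. By part a), for a large constant $K$ the event $\|\theta\|_*>K$ has less than half this probability. ∎

Let $V_m$ be the span of the levels of $V$ up to $J+m$, and let $u^{(m)}$ be the wavelet truncation of $u$ to $V_m$. By (4.3), $|u^{(m)}|\le C|u|$. Put $\varepsilon_m=2^{-m(a+s-d/p)/2}$, so that

$$\sum_{j>J+m}\sum_l\tau_j^2\le CN\varepsilon_m^4 .\tag{A.2}$$

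The next lemma splits the high frequency part of the score into a short vector and a functional that is small under the prior.

**Lemma A.2**

Let $\chi$ be either $\zeta$ or a standard normal vector in $V$. For each $m\ge0$,

$$\langle\chi,u-u^{(m)}\rangle=\langle\Delta_m,u\rangle+\Gamma_m(u),$$

where $\Gamma_m$ is linear and $E|\Delta_m|^2\le CN\varepsilon_m^2$. There is a random variable $T_m\ge0$, with $ET_m\le C$, such that for both choices of $g$ and all $\lambda\ge N/M$,

$$\Pi^g(e^{|\Gamma_m|/\varepsilon_m})\le e^{T_mN}.$$

**Proof**

Put $x_{jl}=n^{-1/2}2^{aj}\langle\chi,\psi_{jl}\rangle$, so that $\langle\chi,u\rangle=\sum x_{jl}\tilde u_{jl}$. By F1,

$$Ex_{jl}^4\le C(1+2^{jd}/n)\le C .$$

Among the terms with $j>J+m$, assign those with $|x_{jl}|\tau_j\le c_0\varepsilon_m$ to $\Gamma_m$, and the rest to $\Delta_m$. By (4.3) and (A.2),

$$E|\Delta_m|^2\le C\sum Ex_{jl}^4\,\tau_j^2/(c_0\varepsilon_m)^2\le CN\varepsilon_m^2 .$$

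If $c_0$ is a small enough constant, (A.1) gives

$$\Pi_\lambda(e^{\pm\Gamma_m/\varepsilon_m})\le\exp\Big\{C\varepsilon_m^{-2}\sum_{j>J+m}\sum_lx_{jl}^2\tau_j^2\Big\}.$$

The exponent has expectation at most $CN$. By (4.4),

$$E|\Gamma_m(f_n)|\le C\sqrt n\sum_{j>J+m}2^{-j(a+s-d/2)}\le CN\varepsilon_m^2 .$$

Take $T_mN$ to be the sum of $\log2$, the exponent above, and $|\Gamma_m(f_n)|/\varepsilon_m$. ∎

Let $\chi_m$ be the orthogonal projection of $\chi$ on $V_m$. Then $E|\chi_m|^2=\dim V_m\le C2^{md}N$, and $\langle\chi,u^{(m)}\rangle=\langle\chi_m,u^{(m)}\rangle$. Apply Lemma A.2 with one fixed $m$ for which $\varepsilon_m\le1/2$. We obtain a linear functional $\Gamma$ and a random variable $T$ such that

$$\langle\chi,u\rangle\le\sqrt{TN}\,|u|+|\Gamma(u)|,\qquad\Pi^g(e^{2|\Gamma|})\le e^{TN},\qquad ET\le C .\tag{A.3}$$

**Lemma A.3**

Let $\chi$ be as in Lemma A.2 and $\lambda\ge N/M$. Suppose the probability measure $\rho$ has density at most $\exp\{C_1N+\langle\chi,u\rangle-|u|^2/2\}$ with respect to $\Pi^g$. Then for every $\varphi\ge0$,

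$$\rho(|u|^2/4+\varphi)\le(C_1+2T)N+\tfrac12\log\Pi^g(e^{2\varphi}).$$

**Proof**

By (A.3), $\langle\chi,u\rangle-|u|^2/4\le TN+|\Gamma(u)|$. Hence

$$\rho(e^{|u|^2/4+\varphi})\le e^{(C_1+T)N}\,\Pi^g(e^{|\Gamma|+\varphi}).$$

Apply Jensen's inequality on the left and the Cauchy–Schwarz inequality on the right. ∎

For $N/M\le\lambda\le MN$, Lemma A.1b shows that Lemma A.3 applies with a constant $C_1$ to every $\rho\le e^N\mu_{g,\chi}$. Take $\varphi=cN(G(u)+\|u\|_*)/2$ and use Lemma A.1a. This gives

$$\rho(|u|^2/N+G(u)+\|u\|_*)\le C(1+T),$$

which proves (5.3).

**Lemma A.4**

On an enlarged probability space there is a standard normal $\xi$ for which (5.2) holds uniformly over $N/M\le\lambda\le MN$.

**Proof**

We use Theorem 1.1 of Zhai (2018). It concerns $n$ independent, identically distributed, centered vectors in $\mathbb R^k$ with norm at most $R$. Their sum divided by $\sqrt n$ is within Wasserstein distance $5\sqrt k\,R(1+\log n)/\sqrt n$ of the centered normal law with the same covariance.

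Take $m=\lfloor\log\log n\rfloor$ and $k=\dim V_m$, so that $k\le N(\log n)^C$. Then $\zeta_m=n^{-1/2}\sum X_i$, where $X_i\in V_m$ is defined by $\langle X_i,u\rangle=\sqrt n\,S_u(Z_i)$ for $u\in V_m$. These vectors have identity covariance, and

$$|X_i|^2\le C\sum_{j\le J+m}\sum_l(2^{aj}S_{\psi_{jl}}(Z_i))^2 .$$

F1 and Minkowski's inequality give $E|X_i|^4\le Ck^3$.

Replace $X_i$ by $X_i1\{|X_i|\le R\}$ and recenter. The mean squared change in the normalized sum is at most $Ck^3/R^2$. The same bound holds between the two corresponding normal vectors, when they are taken jointly normal with the same cross covariance. With $R^2=N\sqrt n$, the squared Wasserstein distance from $\zeta_m$ to the standard normal law on $V_m$ is therefore at most

$$C\{k^3/R^2+kR^2\log^2n/n\}\le N\,\frac N{\sqrt n}(\log n)^C=o(N).$$

Construct $\xi_m$ from an optimal coupling. Complete it to $\xi$ by adding an independent standard normal vector in the orthogonal complement of $V_m$.

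Apply Lemma A.2 to both $\zeta$ and $\xi$, and call the two functionals $\Gamma_m$ and $\Gamma_m'$. For all $u\in V$,

$$|\langle\zeta-\xi,u\rangle|\le o_P(\sqrt N)\,|u|+|\Gamma_m(u)|+|\Gamma'_m(u)|.$$

Let $\mu$ be either $\mu_{f_n,\zeta}$ or $\mu_{f_n,\xi}$. Lemma A.3 with $\varphi=|\Gamma_m|/(2\varepsilon_m)$ gives $\mu(|u|)=O_P(\sqrt N)$ and $\mu(|\Gamma_m|)=\varepsilon_mO_P(N)$. The same holds for $\Gamma_m'$. Since $\varepsilon_m\to0$, we have $\mu(|\langle\zeta-\xi,u\rangle|)=o_P(N)$. None of these bounds depends on $\lambda$. Now apply (2.1) with $\varphi(u)=\langle\zeta-\xi,u\rangle$. ∎

## APPENDIX B

This appendix proves Corollary 5.1. Under F1 and F2, (5.4) and Lemma A.1b show that, with probability tending to one,

$$\int e^{\Lambda}\,d\Pi^{f_n}\ge e^{-CN}\qquad\text{for all }N/M\le\lambda\le MN.\tag{B.1}$$

**Concavity implies F3.** We extend a local bound along rays, as in Hjort and Pollard (1993). Use (A.3) with $\chi=\zeta$. Work on the event where $T\le T_0$ and the supremum in (5.4) is at most $N$. For any $K$, its limiting probability is at least $1-C/T_0$.

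Suppose $\|u\|_+=yK$ with $y\ge1$, and put $x=|u|/\sqrt N$. Since $\Lambda$ is concave and $\Lambda(0)=0$,

$$\Lambda(u)\le y\Lambda(u/y)\le N\{\sqrt{T_0}\,x-x^2/(2y)+y\}+|\Gamma(u)|\le N(C_2y-x)+|\Gamma(u)|,$$

where $C_2=1+(1+\sqrt{T_0})^2/2$. Let $c_1=\min(1/2,c/4)$, with $c$ from Lemma A.1a, and take $K\ge C_2/c_1$. Then $C_2y\le c_1\|u\|_+$, and so

$$\Lambda(u)\le-c_1N\|u\|_++2c_1N\|u\|_*+|\Gamma(u)|.$$

Lemma A.1a, (A.3) and the Cauchy–Schwarz inequality give

$$\int_{V\setminus\mathcal B(K)}e^\Lambda\,d\Pi^{f_n}\le e^{(C+T_0-c_1K)N}\qquad\text{for all }\lambda\ge N/M.\tag{B.2}$$

Divide by (B.1), and take first $T_0$ and then $K$ large. This proves F3.

**Marginal likelihood.** Let $L_n$ be concave, and choose $M$ so that the left endpoint of the search interval lies in $[N/M,MN]$. Up to a factor free of $\lambda$, the marginal likelihood is $\int e^\Lambda d\Pi^{f_n}$.

If $f\ne0$, fix a coefficient $f_{jl}\neq0$. For large $n$, every $\theta\in f_n+\mathcal B(K)$ has $|\theta_{jl}|\ge|f_{jl}|/2$. Thus $\Pi^{f_n}(\mathcal B(K))\le Ce^{-c\lambda}$. On $\mathcal B(K)$ we have $\Lambda\le(1+T_0/2)N+|\Gamma|$. Hence

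$$\int_{\mathcal B(K)}e^\Lambda\,d\Pi^{f_n}\le Ce^{(1+T_0)N-c\lambda/2}.$$

Add (B.2), and take $K$ and then $M'$ large. For all $\lambda\ge M'N$, the total is smaller than the lower bound (B.1) at the left endpoint. This proves (5.1).

**Model I.** Take $S_v=\{Y-\Psi'(\mathcal Kf(t))\}\mathcal Kv(t)$. F1 follows from (4.2) and the inequality $\int q^4\le\|q\|_\infty^2\|q\|_{L^2}^2$.

Let $v=\theta-f$ with $\theta\in f_n+\mathcal B(K)$. Then $\|v\|_*\le C(K)$ and $\|v\|_{(-a)}\to0$, both uniformly. By dominated convergence, $\sum_j2^{jd/2}\|v_j\|_\infty\to0$ uniformly. So $\|v\|_\infty$ and $\|\mathcal Kv\|_\infty$ tend to zero uniformly. Taylor's formula gives

$$L_n(\theta)-L_n(f)=\sum_kS_v(Z_k)-\tfrac12(1+o(1))\,I_n(v),$$

where $I_n(v)=\sum_k\Psi''(\mathcal Kf(t_k))\,(\mathcal Kv(t_k))^2$.

For $u\in V$, (4.2) gives $\|\mathcal Ku\|_\infty^2\le CD\,I(u)$. In an orthonormal basis of $V$, the form $I_n$ is therefore an average of $n$ independent positive semidefinite matrices, each with identity mean and norm at most $CD$. By the matrix Chernoff inequality (Tropp (2012)), for $0<\varepsilon<1$ it is within $\varepsilon$ of the identity except with probability $2D\exp(-c\varepsilon^2n/D)$. This tends to zero. Also $EI_n(f-f_n)=nI(f-f_n)\to0$. Thus

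$$I_n(u)=(1+o_P(1))|u|^2\ \text{ uniformly on }V,\qquad I_n(f-f_n)=o_P(1).\tag{B.3}$$

This proves F2, and $L_n$ is concave.

**Model II.** Take $S_v=v(Z)-Ev(Z)$. The density is bounded above and below, so $I(v)\asymp\|v\|^2_{L^2}$ when $\int v=0$. The fourth moment bound follows from (4.1). We have

$$L_n(f+v)-L_n(f)=\sum_kS_v(Z_k)-n\log Ee^{S_v}.$$

Since $\|v\|_\infty\to0$ as above, $\log Ee^{S_v}=(1+o(1))I(v)/2$. This proves F2, and $L_n$ is concave.

**Model III.** Choose $\gamma\in(2r+a,\ s-d/p)$ and take $S_v=e\,\mathcal Kv(t)$. F1 and (B.3) hold as in Model I with $\Psi(x)=x^2/2$.

Let $\Theta=\{\theta:\|\theta\|_*\le K\}$ with $K\ge\|f\|_*$. This set is convex, compact in $\mathcal H^r$, and bounded in $\mathcal H^{\gamma'}$ for some $\gamma'>2r+a$. For $\theta\in\Theta$, put $v=\theta-f$ and $R_\theta=\mathcal F(\theta)-\mathcal F(f)-\mathcal Kv$. Taylor's formula and interpolation between $\mathcal H^{-a}$ and $\mathcal H^{\gamma'}$ give

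$$\|R_\theta\|_\infty\le C\|R_\theta\|_{(d)}\le C\|v\|_{(r)}^2\le C\|v\|_{(-a)}^{1+c}.\tag{B.4}$$

The constants here may depend on $K$. The signed measure with mass $e_k$ at $t_k$ has $\mathcal H^{-d}$ norm $O_P(\sqrt n)$. Hence

$$\Big|\sum_ke_kR_\theta(t_k)\Big|\le O_P(\sqrt n)\,\|R_\theta\|_{(d)} .\tag{B.5}$$

On the sets in F2, (B.4) gives $\sqrt n\|R_\theta\|_{(d)}=o(\sqrt N)$. So the nonlinear term changes the log likelihood by $o_P(N)$, and F2 follows from (B.3).

For F3, first consider the complement of $\Theta$. If $\lambda'\le\lambda\le\lambda'(1+1/D)$, comparison of the densities gives $\Pi_\lambda\le e\,\Pi_{\lambda'}$. The range $[N/M,MN]$ is covered by $O(D)$ such intervals. The likelihood ratio has expectation one, so Lemma A.1a gives

$$E\sup_\lambda\int_{V\setminus\Theta}e^{L_n(\theta)-L_n(f)}\,d\Pi_\lambda\le CD\,e^{(C-cK)N},$$

with constants free of $K$. By F2, $L_n(f_n)-L_n(f)=o_P(N)$. In view of (B.1), $\hat\Pi(\Theta)\to1$ in probability for a large fixed $K$.

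Now let $\theta=f_n+u\in\Theta\cap V$. We claim that, with probability tending to one and uniformly in $\theta$,

$$\Big\{\sum_k(\mathcal F(\theta)-\mathcal F(f))(t_k)^2\Big\}^{1/2}\ge c|u|-1 .$$

When $\|v\|_{(-a)}$ is below a small constant, this follows from (B.3) and (B.4). The rest of $\Theta$ is compact. Because $\mathcal F$ is continuous and one to one, the functions $\mathcal F(\theta)-\mathcal F(f)$ there form a compact set of continuous functions that excludes zero. The uniform law of large numbers bounds the left side below by $c\sqrt n$, while $|u|\le C\sqrt n$. This proves the claim.

By (B.4) and (B.5), $\sum_k e_kR_\theta(t_k)\le O_P(1)(1+|u|)$ on $\Theta\cap V$. Combining this with the claim,

$$L_n(\theta)-L_n(f)\le\langle\zeta,u\rangle-c|u|^2+O_P(1)\qquad\text{on }\Theta\cap V .$$

Take $K'$ with $cK'\ge2\sqrt T$. By (A.3), the integral of the likelihood ratio over the part of $\Theta\cap V$ where $|u|>K'\sqrt N$ is at most $\exp\{(T-cK'^2/2)N+O_P(1)\}$. Compare this with (B.1) and take $K'$ large. This proves F3.

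**The Schrödinger example.** Assume $s>d/p+2d+2$, so that $f\in C^4$. The space $\mathcal H^d$ is an algebra, and $e^\theta-\nabla^2$ is an isomorphism from $\mathcal H^{d+2}$ to $\mathcal H^d$. Hence $\mathcal F$ is smooth. The solution $y$ is positive by the maximum principle, and $e^\theta=(1+\nabla^2y)/y$. So $\mathcal F$ is one to one. Its derivative is

$$\mathcal Kv=-(e^f-\nabla^2)^{-1}\{e^f\mathcal F(f)\,v\}.$$

The multiplier $e^f\mathcal F(f)$ is positive and belongs to $C^3$. Multiplication by it is an isomorphism of $\mathcal H^{-2}$ and is bounded on $B^{-2}_{\infty1}$. The operator $(e^f-\nabla^2)^{-1}$ is an isomorphism from $\mathcal H^{-2}$ to $L^2$. It also equals

$$\{1+(e^f-\nabla^2)^{-1}(1-e^f)\}\,(1-\nabla^2)^{-1}.$$

The right factor maps $B^{-2}_{\infty1}$ to $L^\infty$, and the left factor is bounded on $L^\infty$ by the maximum principle. Thus (4.2) holds with $a=2$. ∎
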